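# Sharp Memory–Regret Trade-offs for Finite-state Prediction via Nonuniform Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data stream is much longer than the memory of the learner, accuracy is limited by the number of states rather than the number of samples. The classical instance is predicting bits with a $K$-state machine. Under squared loss, the optimal error of randomized machines has been known up to a constant factor since Leighton and Rivest (1986). Under logarithmic loss, Meron and Feder (2004) placed the regret on individual sequences between $\Omega(1/K)$ and $O(\log K/K)$. We close both gaps. For every proper loss with a positive continuous weight function, the minimax regret is $(1+o(1))V/(2K)$ for an explicit integral $V$, on i.i.d. and on individual sequences alike. This gives $1/(6K)$ for squared loss and $1/(2K)$ for logarithmic loss. An adaptive adversary doubles the constant. We also characterize the losses for which deterministic machines attain the rate $1/K$ on i.i.d. data, and prove that they never attain the optimal constant.

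## 1 Introduction

Many learning systems process long streams while keeping only a few bits for each quantity that they estimate. Adaptive compressors and branch predictors are familiar examples. Their error stops decreasing long before the data run out, and what remains is the cost of limited memory.

The standard model for this cost is a time-invariant machine with $K$ states (Hellman and Cover, 1970). Each state carries a probability forecast for the next bit. The machine observes the bit, pays a loss, and changes state, possibly at random. Its regret is the amount by which its long-run average loss exceeds that of the best constant forecast.

The best known design is a randomized counter with equally spaced levels (Samaniego, 1973). On i.i.d. data, its stationary state is distributed as the number of ones in $K-1$ samples, and its best worst-case squared error is about $1/(4K)$. Leighton and Rivest (1986) proved that the order $1/K$ cannot be improved, but did not determine the constant. For individual sequences under logarithmic loss, which is the setting of universal coding, the bounds of Meron and Feder (2004) differ by a factor of $\log K$. To the best of our knowledge, both gaps have remained open.

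In this paper, we determine the minimax regret to first order for a general class of losses. The optimal machine keeps an exponential moving average and rounds it, without bias, to levels whose spacing depends on the loss. We call it a *nonuniform counter*.

The result can be read as a budget argument. The Fisher information in the state of any $K$-state machine, integrated over the log-odds of the source, is at most $K-1$. A counter can distribute this budget as it likes by moving its levels, and the best choice equalizes the risk across sources. A deterministic machine cannot follow this allocation without wasting a constant fraction of the budget.

### 1.1 Summary of Contributions

- We prove that the minimax regret of randomized machines is $(1+o(1))V/(2K)$, for both i.i.d. and individual sequences.
- We show that the value against an adaptive adversary is $(1+o(1))V/K$. Under logarithmic loss, it equals $\ln(1+1/K)$ for every $K$.
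- We give a necessary and sufficient condition for deterministic machines to have risk $O(1/K)$ on i.i.d. data. Logarithmic loss satisfies it.
- We prove that randomization strictly improves the leading constant, for every loss in our class.

### 1.2 Related Work

Samaniego (1973) studied machines that move only between adjacent states, including rules adapted to a prior. Leighton and Rivest (1986) used the Markov chain tree theorem to prove their lower bound, and to show that such machines are as good as arbitrary ones in mean squared error. Our lower bounds for i.i.d. data start from the same theorem.

Leighton and Rivest also built deterministic machines with squared error $O(\log K/K)$ and conjectured that the logarithm is necessary. Berg et al. (2021) refuted the conjecture by attaining $O(1/K)$. We extend this rate to other losses and show that a constant-factor separation remains. Berg et al. (2024) survey the area.

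For randomized machines on individual sequences, Meron and Feder (2004) obtained $\Theta(1/K)$ under squared loss, together with the logarithmic-loss bounds above. They also analyzed deterministic machines through their cycles, and showed that these have polynomially larger regret on individual sequences. Lemma 3 is a randomized analogue of that cycle analysis.

Braess and Sauer (2004) showed that the minimax Kullback–Leibler risk with $n$ Bernoulli samples is $(1+o(1))/(2n)$. Combined with the equally spaced counter, this already gives our upper bound in the special case of i.i.d. data and logarithmic loss.

Unbiased rounding is standard in gradient compression (Alistarh et al., 2017). We use the version for arbitrary levels, and its variance formula, from Ramezani-Kebrya et al. (2021).

## 2 Preliminaries: Finite-state Prediction and Regret

Let $w:(0,1)\to(0,\infty)$ be continuous, and define
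$$\nu(du)=u(1-u)w(u)\,du,\qquad V=\nu([0,1]).$$
We assume $V<\infty$. The **proper loss** with weight $w$ (Schervish, 1989) is
$$\ell(0,q)=\int_0^q u\,w(u)\,du,\qquad \ell(1,q)=\int_q^1(1-u)\,w(u)\,du .$$
Squared loss has $w=2$ and $V=1/3$. Logarithmic loss, in nats, has $w(u)=1/(u(1-u))$ and $V=1$.

For $\theta\in[0,1]$ and $q\in(0,1)$,
$$\theta\ell(1,q)+(1-\theta)\ell(0,q)=H(\theta)+D(\theta,q),\qquad D(\theta,q)=\int_\theta^q(u-\theta)w(u)\,du ,$$
where $H(\theta)$ is the infimum of the left side over $q$. The function $H$ is concave and continuous on $[0,1]$, with $H(0)=H(1)=0$. For every $\delta>0$, $D(\theta,q)$ is bounded away from zero on $|\theta-q|\ge\delta$. We write $\operatorname{logit}\theta=\ln(\theta/(1-\theta))$.

A **$K$-state machine** $M$ consists of an initial state, stochastic matrices $P_0,P_1$ on $\{1,\dots,K\}$, and forecasts $q_1,\dots,q_K\in(0,1)$. In round $s$ it is in state $S_s$, forecasts $q_{S_s}$, observes $x_s\in\{0,1\}$, and moves according to $P_{x_s}$. It is **deterministic** if all entries of $P_0,P_1$ are $0$ or $1$. With $\bar x=\frac1T\sum_{s\le T}x_s$, its regret is
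$$\mathrm{Reg}_T=\mathbb E\Big[\frac1T\sum_{s=1}^T\ell(x_s,q_{S_s})-H(\bar x)\Big].$$
We consider three criteria.

- $R^{\rm ad}(M)=\limsup_T\sup\mathrm{Reg}_T$, where the supremum is over **adaptive** adversaries, which see the history and $S_s$ before choosing $x_s$.
- $R^{\rm ind}(M)$ is the same quantity for **individual sequences**, which are fixed in advance.
- $R^{\rm iid}(M)=\sup_{\theta\in[0,1]}\sum_i\pi_\theta(i)D(\theta,q_i)$, where $\pi_\theta$ is the limiting time-averaged law of the state on i.i.d. Bernoulli$(\theta)$ input.

Under squared loss, $R^{\rm iid}$ is the worst-case mean squared error for estimating $\theta$. Concavity of $H$ gives $R^{\rm iid}\le R^{\rm ind}\le R^{\rm ad}$. A subscript $K$ denotes the infimum over $K$-state machines, and $R_K^{\rm det}$ is the infimum of $R^{\rm iid}$ over deterministic ones.

A **forest** of a finite Markov chain chooses one root in each recurrent class, and one outgoing edge of positive probability at every other state, so that no cycle or loop is formed. Its weight is the product of the chosen transition probabilities.

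**Theorem 1 (Markov chain tree theorem; Leighton and Rivest, 1986)** *The limiting time-averaged probability of state $j$, starting from $i$, is the fraction of the total weight carried by forests in which the path from $i$ ends at the root $j$.*

## 3 Nonuniform Counters

All our randomized machines have the following form.

**Definition 2** *A counter has thresholds $t_0=0$, $t_K=1$, $t_1,\dots,t_{K-1}\in(0,1)$ and rates $a_1,\dots,a_{K-1}>0$. For $1\le k<K$, it moves from $k$ to $k+1$ with probability $a_k(1-t_k)$ on input $1$, and from $k+1$ to $k$ with probability $a_kt_k$ on input $0$. Otherwise it stays. Its costs are $e_0=\ell(0,q_1)$, $e_K=\ell(1,q_K)$, and*
$$e_k=t_k\ell(1,q_k)+(1-t_k)\ell(0,q_{k+1})-H(t_k),\qquad 1\le k<K .$$

We charge round $s$ to the index $\kappa_s=S_s-1+x_s$, which is the boundary that the counter tries to cross. Crossings in the two directions must balance. Hence a fraction $t_k$ of the rounds charged to $k$ have input $1$, whatever the adversary does.

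**Lemma 3 (Regret of a counter)** *Let $\kappa$ be $\kappa_s$ at an independent uniformly random time $s\le T$. Uniformly over adaptive adversaries, with constants depending on the counter,*
$$\mathrm{Reg}_T=\mathbb E\big[e_\kappa+H(t_\kappa)-H(\bar x)\big]+O(T^{-1/2}),\qquad \mathbb E\Big|\bar x-\frac1T\sum_{s\le T}t_{\kappa_s}\Big|=O(T^{-1/2}).$$
*In particular, $R^{\rm ad}\le\max_ke_k$.*

**Proof.** Given $\phi:\{0,\dots,K\}\to\mathbb R$, let $\Psi(i)=\sum_{1\le k<i}\phi(k)/a_k$. Conditionally on the history and $x_s$, the mean of $\Psi(S_{s+1})-\Psi(S_s)$ is $(x_s-t_{\kappa_s})\phi(\kappa_s)$. This includes the cases $\kappa_s\in\{0,K\}$, where both quantities vanish. Thus $\sum_s(x_s-t_{\kappa_s})\phi(\kappa_s)$ is a bounded term plus a martingale with bounded increments, and its expected absolute value is $O(\sqrt T)$.

The choice $\phi=1$ gives the second estimate. For the first, take $\phi(k)=\ell(1,q_k)-\ell(0,q_{k+1})$ for $1\le k<K$. The loss in round $s$ is then $e_{\kappa_s}+H(t_{\kappa_s})+(x_s-t_{\kappa_s})\phi(\kappa_s)$. The last claim follows from concavity and uniform continuity of $H$. ∎

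### 3.1 Nonuniform Levels

Fix levels $0=z_1<\dots<z_K=1$, and let $\Delta_k=z_{k+1}-z_k$ be the length of the $k$th cell. The unbiased rounding of $y\in[z_k,z_{k+1}]$ is $z_{k+1}$ with probability $(y-z_k)/\Delta_k$, and $z_k$ otherwise. It has mean $y$ and variance
$$(y-z_k)(z_{k+1}-y).\tag{1}$$
For $0\le a<b\le 1$, let $m(a,b)=b/(1+b-a)\in(a,b)$. We set $t_0=0$, $t_K=1$, and
$$t_k=m(z_k,z_{k+1})\ \ (1\le k<K),\qquad q_k=m(t_{k-1},t_k)\ \ (1\le k\le K),\qquad \gamma=\min_k\Delta_k/K .$$

> **Algorithm 1: Nonuniform counter.**
> Start at $Z=z_1$. In each round:
> 1. If $Z=z_k$, forecast $q_k$.
> 2. Observe $x$.
> 3. Replace $Z$ by the unbiased rounding of $Z+\gamma(x-Z)$.

The probability of moving up from $k$ is $\gamma(1-z_k)/\Delta_k$, and that of moving down from $k+1$ is $\gamma z_{k+1}/\Delta_k$. Algorithm 1 is therefore a counter with thresholds $t_k$ and rates $a_k=\gamma(1+\Delta_k)/\Delta_k$.

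We place the levels at the quantiles of $\nu$, with a small surplus near the endpoints. Let $\beta:[0,1]\to[1,6]$ be continuous with $\beta(0)=\beta(1)=6$, and let $V_\beta=\int\beta\,d\nu$. The levels are defined by
$$\int_{z_k}^{z_{k+1}}\beta\,d\nu=\frac{V_\beta}{K-1}.\tag{2}$$
Taking $\beta=1$ outside small neighborhoods of $0$ and $1$ makes $V_\beta$ arbitrarily close to $V$.

## 4 Theoretical Guarantees

We first give matching upper and lower bounds, and then turn to adaptive adversaries and deterministic machines. Theorems 4, 5, 8, and 9 are proved in Appendices A, B, C, and D, respectively.

**Theorem 4 (Regret bound)** *Fix $\beta$, and let $M_K$ be Algorithm 1 with the levels (2). Then $\limsup_K K\,R^{\rm ind}(M_K)\le V_\beta/2$.*

The costs $e_k$ are about $V/K$, so the last claim of Lemma 3 loses a factor of two. We recover it from the term $H(t_\kappa)-H(\bar x)$. A fixed sequence cannot cancel the rounding noise, and the resulting spread of $t_\kappa$ refunds half of the cost.

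**Theorem 5 (Lower bound)** *We have $\liminf_K K\,R_K^{\rm iid}\ge V/2$.*

Since $R^{\rm iid}_K\le R^{\rm ind}_K$, the two theorems determine both values.

**Corollary 6 (Minimax regret)** *Both $R_K^{\rm iid}$ and $R_K^{\rm ind}$ equal $(1+o(1))\,V/(2K)$.*

### 4.1 Adaptive Adversaries

An adversary who sees the forecast can cancel the rounding noise. In this case we can solve the game for each $K$.

**Theorem 7 (Adaptive regret)** *We have $V/(K+1)\le R_K^{\rm ad}\le(1+o(1))V/K$. Under logarithmic loss, $R_K^{\rm ad}=\ln(1+1/K)$ for every $K\ge1$.*

**Proof.** For $0<a\le b<1$, define $t(a,b)\in[a,b]$ and $e(a,b)$ by
$$e(a,b)=\int_a^{t(a,b)}\frac{d\nu}{u}=\int_{t(a,b)}^b\frac{d\nu}{1-u}.$$
With $t=t(a,b)$, these integrals equal $\ell(1,a)-\ell(1,t)$ and $\ell(0,b)-\ell(0,t)$. Set also $e(0,b)=\ell(0,b)$ and $e(a,1)=\ell(1,a)$. We claim that
$$R_K^{\rm ad}=\inf_{0=q_0<q_1\le\dots\le q_K<q_{K+1}=1}\ \max_{0\le k\le K}e(q_k,q_{k+1}).\tag{3}$$

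The counter with $t_k=t(q_k,q_{k+1})$ and $a_k=1$ has $e_k=e(q_k,q_{k+1})$, so Lemma 3 gives the upper bound in (3).

For the lower bound, we use the threshold adversary familiar from calibration (Oakes, 1985). Sort the forecasts of any machine and fix $k$. Play $1$ if the forecast is at most $q_k$, and $0$ otherwise. If $1\le k<K$, the machine loses at least $e(q_k,q_{k+1})$ more than the constant forecast $t(q_k,q_{k+1})$ in every round. If $k\in\{0,K\}$, the sequence is constant, $H(\bar x)=0$, and every round costs at least $e(q_k,q_{k+1})$. This proves (3).

The definition of $e=e(a,b)$ gives $ae\le\nu[a,t]\le te$ and $(1-b)e\le\nu[t,b]\le(1-t)e$. Adding these,
$$\nu[a,b]\le e(a,b)\le\frac{\nu[a,b]}{1-(b-a)},$$
and the same bounds hold when $a=0$ or $b=1$. One of the $K+1$ gaps has $\nu$-measure at least $V/(K+1)$. If all gaps have exactly this measure, their lengths tend to zero uniformly. This gives the two general bounds.

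Under logarithmic loss, $e(a,b)=-\ln(1-(b-a))$. Equal gaps of length $1/(K+1)$ are therefore optimal. ∎

In particular, $R_K^{\rm ind}<1/K$ under logarithmic loss for every $K$.

### 4.2 Deterministic Machines

On i.i.d. data, a deterministic machine can extract fair coins from its input, but doing so uses states. For most losses this costs only a constant factor.

**Theorem 8 (Deterministic rate)** *We have $R_K^{\rm det}=O(1/K)$ if and only if $\int|\operatorname{logit}u|\,\nu(du)<\infty$.*

The cost never disappears, even under squared loss.

**Theorem 9 (Separation)** *For every loss in Section 2, $\liminf_K K\,R_K^{\rm det}>V/2$.*

The proof concerns the forests of Theorem 1. A deterministic machine that is informative away from $\theta=1/2$ must have exponentially many forests. We show that a typical forest then has linearly many edges that can be resampled without changing the reported state. The information carried by those edges is lost.

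### 4.3 Nonuniform vs Uniform Counters

The table lists the leading terms for three common losses. The exponential loss is $\ell(0,q)=\ell(1,1-q)=\sqrt{q/(1-q)}$. All three satisfy the condition in Theorem 8.

| Loss | Level density $\nu/V$ | $R_K^{\rm iid},\ R_K^{\rm ind}$ | $R_K^{\rm ad}$ |
|---|---|---|---|
| Squared | $6u(1-u)$ | $1/(6K)$ | $1/(3K)$ |
| Logarithmic | $1$ | $1/(2K)$ | $\ln(1+1/K)$, exactly |
| Exponential | $1/(\pi\sqrt{u(1-u)})$ | $\pi/(4K)$ | $\pi/(2K)$ |

With equally spaced levels, the stationary law is binomial. The best choice of forecasts then has worst-case squared error $1/\big(4(\sqrt{K-1}+1)^2\big)$ (Hodges and Lehmann, 1950). Nonuniform levels asymptotically reach the same error with two thirds as many states.

The constant $1/6$ also governs estimation of the mean of an arbitrary distribution on $[0,1]$, since a randomized machine can replace each observation $y$ by a Bernoulli$(y)$ bit.

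## 5 Conclusions

We determined the first-order minimax regret of randomized finite-state predictors. It is $V/(2K)$ on i.i.d. and individual sequences, and $V/K$ against adaptive adversaries. Deterministic machines attain the same order on i.i.d. data for the usual losses, with a strictly larger constant. Our proof of this separation does not identify the deterministic constant, which remains open. Our results also take the horizon to infinity first, and do not describe the joint trade-off between memory and sample size.

## Appendix A. Proof of Theorem 4 (Regret Bound)

Asymptotic notation refers to $K\to\infty$ with $\beta$ fixed. The levels are quantiles of the density $g(u)=\beta(u)u(1-u)w(u)/V_\beta$, which is positive and continuous on $(0,1)$. In particular, $\max_k\Delta_k\to0$.

**Step 1: Bounding the costs.** With $q_0=0$ and $q_{K+1}=1$, for $0\le k\le K$,
$$e_k=t_k\int_{q_k}^{t_k}\frac{d\nu}{u}+(1-t_k)\int_{t_k}^{q_{k+1}}\frac{d\nu}{1-u}.$$
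Since $b/m(a,b)=(1-a)/(1-m(a,b))=1+b-a$, we obtain $e_k\le(1+o(1))\,\nu[q_k,q_{k+1}]$ uniformly in $k$. The interval $[q_k,q_{k+1}]$ lies within three consecutive cells. By (2) and uniform continuity of $\beta$,
$$Ke_k\le(3+o(1))\,V_\beta/\beta(t_k)\quad\text{uniformly in }k.\tag{4}$$

Suppose that $k=k(K)$ satisfies $t_k\to\theta\in(0,1)$. Then $K\Delta_j\to1/g(\theta)$ for $|j-k|\le2$. Applying the identity $m(a,b)=b-(b-a)m(a,b)$ first to the thresholds and then to the forecasts shows that $K(q_{k+1}-q_k)\to1/g(\theta)$. Hence
$$\limsup Ke_k\le V_\beta/\beta(\theta)\quad\text{whenever }t_k\to\theta\in(0,1).\tag{5}$$

**Step 2: Localization.** Restrict to a subsequence on which $KR^{\rm ind}(M_K)$ tends to its limit superior. For each $K$, choose a sequence of length $T\ge K^2/\gamma$ whose regret is at least $R^{\rm ind}(M_K)-K^{-2}$. Let $\theta_K=\mathbb E t_\kappa$. By Lemma 3, we may take $T$ so large that $|\bar x-\theta_K|\le K^{-2}$ and
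$$R^{\rm ind}(M_K)\le\mathbb Ee_\kappa-\Gamma+O(K^{-2}),\qquad \Gamma=H(\theta_K)-\mathbb EH(t_\kappa)=\mathbb E D(t_\kappa,\theta_K)\ge0.\tag{6}$$

Pass to a further subsequence on which $\theta_K\to\theta$. Since $R^{\rm ind}\ge0$, (4) and (6) give $\Gamma=O(1/K)$. Therefore $t_\kappa\to\theta$ in probability.

If $\theta\in\{0,1\}$, then $\beta(\theta)=6$, and (4) and (6) prove the theorem. If $\theta\in(0,1)$, then (4) and (5) give $\limsup K\,\mathbb Ee_\kappa\le V_\beta/\beta(\theta)$. As $\beta\ge1$, it suffices to prove
$$\liminf K\Gamma\ge\frac{V_\beta}{2\beta(\theta)}=\frac{w(\theta)\,\theta(1-\theta)}{2g(\theta)}.\tag{7}$$

**Step 3: Reduction to a second moment.** Let $Z$ and $x$ be the level and the input at the random time $s$. Fix a closed interval $B\subset(0,1)$ with $\theta$ in its interior. Let $\Pi$ be the projection onto $B$, and let $w_B=\min_Bw$.

For large $K$, we have $D(t,\theta_K)\ge\frac12w_B(\Pi t-\theta_K)^2$ for all $t$. The points $Z$ and $t_\kappa$ lie in a common cell, so $|\Pi Z-\Pi t_\kappa|=O(1/K)$. Consequently,
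$$\mathbb E(\Pi Z-\theta_K)^2\le2\Gamma/w_B+O(K^{-3/2})=O(1/K).\tag{8}$$
Put $\delta=K^{-1/4}$. Markov's inequality gives $\Pr(Z\notin B)=O(1/K)$ and $\Pr(|Z-\theta_K|>\delta/4)\to0$.

**Step 4: Two independent runs.** Run a second copy of the counter on the same sequence with independent rounding. Let $Z'$ be its level at time $s$, and let $Y=Z-Z'$. A superscript $+$ denotes the value one round later. By unbiasedness,
$$\mathbb E[Y^+\mid s,Z,Z']=(1-\gamma)Y .$$

Let $f$ be the convex function with $f(0)=0$ and $f'(y)=\max(-\delta,\min(y,\delta))$. Let $\mathcal E$ be the event that $Z$ and $Z'$ are both within $\delta/4$ of $\theta_K$. Then $\Pr(\mathcal E)\to1$.

On $\mathcal E$, each copy moves by $O(1/K)$, so $Y^+$ stays in the range where $f(y)=y^2/2$. By (1), with $\Delta$ the length of the relevant cell, the conditional variance of $Z^+$ on $\mathcal E$ is
$$\gamma|x-Z|\,(\Delta-\gamma|x-Z|)=\frac{\gamma}{K}\Big(\frac{|x-\theta|}{g(\theta)}+o(1)\Big),$$
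uniformly. The same holds for $Z'^+$. Off $\mathcal E$ we use Jensen's inequality. Together with $f((1-\gamma)Y)\ge f(Y)-\gamma Yf'(Y)$, this yields
$$\mathbb Ef(Y^+)-\mathbb Ef(Y)\ge-\gamma\,\mathbb E[Yf'(Y)]+\frac\gamma K\Big(\frac{\mathbb E[\mathbf 1_{\mathcal E}|x-\theta|]}{g(\theta)}-o(1)\Big).$$
The left side telescopes over the uniform time $s$, and is at most $1/T\le\gamma/K^2$. Since $\bar x\to\theta$, we have $\mathbb E[\mathbf 1_{\mathcal E}|x-\theta|]\to2\theta(1-\theta)$. Thus
$$K\,\mathbb E[Yf'(Y)]\ge2\theta(1-\theta)/g(\theta)-o(1).\tag{9}$$

In the other direction, $Yf'(Y)\le\min(Y^2,\delta)$. The input sequence is fixed, so $Z$ and $Z'$ are independent and identically distributed given $s$. Hence $\mathbb E(\Pi Z-\Pi Z')^2\le2\,\mathbb E(\Pi Z-\theta_K)^2$, and (8) gives
$$\mathbb E[Yf'(Y)]\le\mathbb E(\Pi Z-\Pi Z')^2+2\delta\Pr(Z\notin B)\le4\Gamma/w_B+o(1/K).$$
Combining this with (9), and then shrinking $B$ to $\theta$, proves (7). ∎

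## Appendix B. Proof of Theorem 5 (Lower Bound)

Fix a machine and let $\eta=\operatorname{logit}\theta$ for $\theta\in(0,1)$. The recurrent classes of $\theta P_1+(1-\theta)P_0$ do not depend on $\theta$.

Split each edge $i\to j$ into two labeled edges, where label $x\in\{0,1\}$ has weight $P_x(i,j)\theta^x(1-\theta)^{1-x}$. Draw a labeled forest $F$ with probability proportional to its weight. Let $N=N(F)$ be its number of edges labeled $1$, and let $S$ be the root reached from the initial state. By Theorem 1, $S$ has law $\pi_\theta$.

All forests have the same number of edges. Therefore
$$\Pr\nolimits_\eta(F)=c(F)\exp\big(\eta N(F)-A(\eta)\big),\tag{10}$$
where $c(F)$ does not depend on $\eta$ and $A$ is the log-normalizer. Let $I(\eta)$ be the Fisher information of $S$ about $\eta$.

**Lemma 10** *We have $I=A''-\mathbb E\operatorname{Var}(N\mid S)$ and $\int_{\mathbb R}A''\,d\eta\le K-1$.*

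**Proof.** By (10), $A'=\mathbb EN$, $A''=\operatorname{Var}N$, and the score of $S$ is $\mathbb E[N\mid S]-\mathbb EN$. The first claim is the law of total variance. The second follows from $0\le A'\le K-1$. ∎

Let $\bar\nu$ be the image of $\nu$ under the logit map. Its density at $\eta$ is $w(\theta)\theta^2(1-\theta)^2$.

**Lemma 11** *Consider a sequence of machines with risks $r_n=R^{\rm iid}(M_n)\to0$ and Fisher informations $I_n$. For every compact interval $J\subset\mathbb R$,*
$$\liminf_n\ r_n\int_JI_n\,d\eta\ge\bar\nu(J)/2 .$$

**Proof.** Fix $\epsilon\in(0,1)$. Partition $J$ into intervals $J'$ so short that
$$|J'|\,\min_{J'}w(\theta)\,\min_{J'}\theta^2(1-\theta)^2\ge(1-\epsilon)\bar\nu(J').$$
Let $\hat\eta$ be the projection of $\operatorname{logit}q_S$ onto $J'$. Since $D(\theta,q)$ increases as $q$ moves away from $\theta$, for $\eta\in J'$ we have
$$D(\theta,q_S)\ge\frac{(1-\epsilon)\bar\nu(J')}{2|J'|}(\hat\eta-\eta)^2 .$$

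Choose a smooth prior density $p\le(1+\epsilon)/|J'|$ on $J'$ that vanishes at the endpoints and has $C=\int p'^2/p<\infty$. The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E(\hat\eta-\eta)^2\ge(\int pI_n+C)^{-1}$ when $\eta\sim p$. Therefore
$$r_n\Big((1+\epsilon)\int_{J'}I_n\,d\eta+C|J'|\Big)\ge\frac{1-\epsilon}2\,\bar\nu(J').$$
Sum over $J'$, let $n\to\infty$, and then let $\epsilon\to0$. ∎

Now take any sequence of machines with $K\to\infty$ and $KR^{\rm iid}$ bounded. Lemmas 10 and 11 give $\liminf KR^{\rm iid}\ge\bar\nu(J)/2$ for every $J$. Since $\bar\nu(\mathbb R)=V$, Theorem 5 follows. ∎

## Appendix C. Proof of Theorem 8 (Deterministic Rate)

**Necessity.** For a deterministic machine, $c(F)=1$ for every labeled forest of positive weight. The Shannon entropy of $F$ is then $\mathcal H(\eta)=A(\eta)-\eta A'(\eta)$. Each state is a root or has one of two labels, so
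$$0\le\mathcal H\le K\ln3,\qquad \mathcal H'(\eta)=-\eta A''(\eta).\tag{11}$$
Hence $\int|\eta|I\,d\eta\le\int|\eta|A''\,d\eta\le2K\ln3$.

Suppose that deterministic machines attain risk at most $C/K$ for all large $K$. Approximating $|\eta|$ from below by step functions in Lemma 11 gives $\frac12\int|\eta|\,d\bar\nu\le2C\ln3$, which is finite.

**Sufficiency.** Take the $n$-state counter from the proof of Theorem 7, with forecasts that divide $[0,1]$ into gaps of equal $\nu$-measure. Its risk is $O(1/n)$. By detailed balance, for $\theta\in(0,1)$,
$$\pi_\theta(k)\propto c_ke^{k\eta},\qquad c_{k+1}/c_k=(1-t_k)/t_k .$$

Each $|\operatorname{logit}q_k|$ is at most the $\nu$-average of $|\operatorname{logit}|$ over the adjacent gap on the side away from $1/2$. These gaps are distinct, so the hypothesis gives $\sum_k|\operatorname{logit}q_k|=O(n)$. Since $t_k\in[q_k,q_{k+1}]$, we also have $\sum_{1\le k<n}|\operatorname{logit}t_k|=O(n)$.

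Round each $c_k$ down to a power of two $\tilde c_k$, and let $j_k=\log_2(\tilde c_{k+1}/\tilde c_k)\in\mathbb Z$. Then $\sum_k|j_k|=O(n)$. Consider the counter that moves up from $k$ on input $1$ with probability $2^{-1-\max(-j_k,0)}$, and down from $k+1$ on input $0$ with probability $2^{-1-\max(j_k,0)}$. Its stationary law is proportional to $\tilde c_ke^{k\eta}$.

We simulate one step of this counter at level $k$ by a *phase*, all of whose states forecast $q_k$. The phase first reads one input bit. If the corresponding move has probability $2^{-j}$, it tosses fair coins until it sees a tail or $j$ heads, and moves only in the latter case. If there is no move in that direction, it tosses one coin and stays.

Each coin is produced by reading pairs of bits until they differ (von Neumann, 1951). This takes three states, and $1/(\theta(1-\theta))$ rounds on average. The machine is deterministic and has $O(n+\sum_k|j_k|)=O(n)$ states.

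A phase uses between one and two coins on average, so the mean phase lengths $\tau_k$ are within a factor of two of each other. The long-run fraction of time at level $k$ is proportional to $\tau_k\tilde c_ke^{k\eta}$, and is therefore at most $4\pi_\theta(k)$. The risk is thus $O(1/n)$, uniformly over $\theta\in(0,1)$.

Finally, add three initial states that wait until both symbols have appeared. They forecast $q_1$ after seeing only zeros, and $q_n$ after seeing only ones. These states are transient for $\theta\in(0,1)$. For $\theta\in\{0,1\}$, they give risk $e_0$ or $e_n$, which is $O(1/n)$. ∎

## Appendix D. Proof of Theorem 9 (Separation)

Let $\mathcal R$ be the set of roots of $F$, and write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 12** *Consider deterministic machines with at most $K$ states, $K\to\infty$, at parameters $\eta=\eta_K\in[0,1]$. If $\mathbb E\operatorname{Var}(N\mid S)=o(K)$, then $\operatorname{Ent}(F\mid\mathcal R)=o(K)$.*

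**Proof.** Condition on $\mathcal R$. Each non-root $v$ has two successors $f_0(v),f_1(v)$, and its label $\xi_v$ selects one of them. The labels are i.i.d. Bernoulli$(\theta)$, conditioned on forming no cycle.

*Removing loops.* If $f_x(v)=v$ for a non-root $v$, then $\xi_v=1-x$ in every forest. Delete $v$, and redirect all its incoming edges to $f_{1-x}(v)$. If $v$ was the initial state, make $f_{1-x}(v)$ the initial state. This is a measure-preserving bijection of forests that preserves $S$ and shifts $N$ by a constant. Repeat until no non-root has a loop.

Then identify all roots, so that $F$ becomes a single tree. We remember which original root each edge enters. Successors below refer to this merged graph.

Call a non-root *flippable* if changing its label creates no cycle. Call it *free* if it is a leaf of the tree or its two successors coincide. Let $\Phi$ and $\Lambda$ count the flippable and the free vertices.

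*Entropy is controlled by $\Phi$.* We use the burning procedure of Dhar (1990); see also Chebikin and Pylyavskyy (2005). Start with a set $W$ containing only the root, and with $Q=\emptyset$. Repeatedly take the first unexamined pair $(v,x)$, in a fixed order, such that $v\notin W$ and $f_x(v)\in W$. If $\xi_v=x$, add $v$ to $W$. Otherwise add $v$ to $Q$. Every vertex eventually enters $W$, because $F$ is a tree.

The final set $Q$ determines the whole run, and hence $F$: a pair $(v,x)$ is rejected exactly when $v\in Q$ and it is the first pair examined at $v$. If $v\in Q$, both its successors enter $W$ before $v$ does. Every tree edge points to a vertex that entered earlier, so $v$ is flippable.

Let $h(\rho)$ be the binary entropy of $\min(\rho,1/2)$, which is concave and nondecreasing. Subadditivity of entropy over the indicators of $v\in Q$, followed by averaging over $\mathcal R$, gives
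$$\operatorname{Ent}(F\mid\mathcal R)\le K\,h(\mathbb E\Phi/K).\tag{12}$$

*$\Phi$ is controlled by $\Lambda$.* Fix $d\ge1$. Every flippable vertex $v$ falls into one of four cases.

1. Its two successors coincide. There are at most $\Lambda$ such vertices.
2. It has a sibling. The number of such vertices in a tree is at most twice the number of leaves, hence at most $2\Lambda$.
3. It is the only child of the root, or the only child of a vertex with more than $d$ incoming labeled edges in the merged graph. That graph has at most $2K$ labeled edges, so there are at most $1+2K/d$ such vertices.
4. None of the above holds. Flipping $v$ then gives a tree $F'$ in which its former parent $u$ is a non-root leaf. The map $(F,v)\mapsto(F',u)$ is at most $d$-to-one, and $\Pr(F)\le e^{\eta}\Pr(F')\le3\Pr(F')$. The expected number of such vertices is at most $3d\,\mathbb E\Lambda$.

Therefore
$$\mathbb E\Phi\le(3+3d)\,\mathbb E\Lambda+1+2K/d.\tag{13}$$

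*$\Lambda$ is controlled by the conditional variance.* Every set of $j$ non-roots spans at most $2j$ edges, so it contains a vertex with at most four neighbors in the set. There are no loops, so the non-roots split into five independent sets. Given $\mathcal R$, choose the set $U$ with the largest expected number of free vertices, and let $U^*$ be the set of its free vertices. Then $\mathbb E|U^*|\ge\mathbb E\Lambda/5$.

Reveal the labels outside $U$, which determine $U^*$. Then reveal the labels in $U\setminus U^*$. Every assignment of labels to $U^*$ is acyclic: its leaves remain leaves, and its other vertices keep their parents. Hence the unrevealed labels are i.i.d. Bernoulli$(\theta)$.

If the initial state is not a root, reveal its label. Its path to the root is now known, since no later vertex on the path is a leaf. Reveal also the label of the last non-root on this path. The revealed information and $\mathcal R$ determine $S$, and at least $|U^*|-2$ independent labels remain. Since $\theta(1-\theta)\ge1/6$ for $\eta\in[0,1]$,
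$$\mathbb E\operatorname{Var}(N\mid S)\ge\frac16\Big(\frac{\mathbb E\Lambda}5-2\Big).$$

The hypothesis now gives $\mathbb E\Lambda=o(K)$. As $d$ is arbitrary, (13) gives $\mathbb E\Phi=o(K)$, and (12) completes the proof. ∎

Suppose that Theorem 9 fails. By Theorem 5, there are deterministic machines with $KR^{\rm iid}\to V/2$ along a subsequence. Lemma 11 gives
$$\liminf\frac1K\int_JI\,d\eta\ge\frac{\bar\nu(J)}V\quad\text{for every compact interval }J.\tag{14}$$

Collapse each recurrent class $C$ with $|C|\le K^{1/4}$ to a single absorbing state. By the chain rule for Fisher information, this decreases $I$ by $\sum_C\Pr(S\in C)I_C$, where the sum is over the collapsed classes and $I_C$ is the Fisher information of the stationary law on $C$. Lemma 10, applied to $C$ alone, bounds $I_C$ by the variance of a variable in $[0,|C|]$. Thus $I_C\le\sqrt K$, and (14) still holds.

From now on we use the collapsed machines. They have at most $K^{3/4}$ recurrent classes with more than one state, so $\operatorname{Ent}(\mathcal R)\le K^{3/4}\ln K=o(K)$.

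Let $J$ grow to $\mathbb R$ in (14). Together with Lemma 10, this gives
$$\int_{\mathbb R}\mathbb E\operatorname{Var}(N\mid S)\,d\eta=\int_{\mathbb R}(A''-I)\,d\eta=o(K).$$
Hence $\mathbb E\operatorname{Var}(N\mid S)=o(K)$ at some $\eta_K\in[0,1]$. By Lemma 12,
$$\mathcal H(\eta_K)=\operatorname{Ent}(\mathcal R)+\operatorname{Ent}(F\mid\mathcal R)=o(K).$$
On the other hand, (11) and (14) give
$$\mathcal H(\eta_K)\ge\mathcal H(\eta_K)-\mathcal H(2)=\int_{\eta_K}^2\eta A''\,d\eta\ge\int_1^2I\,d\eta\ge\Big(\frac{\bar\nu([1,2])}V-o(1)\Big)K .$$
Since $w>0$, we have $\bar\nu([1,2])>0$. This is a contradiction. ∎
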